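# Egalitarian Allocation with Few Values: A Sidon Dichotomy and Tight Bounds under FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polynomial-time approximation of max egalitarian welfare (MEW) when every marginal value lies in a fixed finite set $A$ of integers. For submodular valuations we prove a dichotomy that covers goods, chores and mixed manna. If $A$ is a Sidon set, meaning that its pairwise sums are distinct, then MEW can be approximated with additive error below $\max_{x\in A}|x|$. For every other $A$, an error linear in the number of items is unavoidable unless P = NP, even with two agents.

Assuming FPT ≠ W[1], we also determine the optimal guarantee for three families of fixed ternary sets. For $\{0,b,c\}$ with $0<b<c$, the optimal ratio is $c/b$ under both additive and submodular valuations. For $\{a,1,c\}$ with $c\ge2$ and $-c\le a\le0$, the optimal additive error is $c-1$ under additive valuations, and also under submodular valuations unless $a+c=2$. For additive chores with costs in $\{1,c,\infty\}$, the optimal ratio is $2-1/c$.

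## 1 Introduction

Agents often report preferences on a short scale, rating each item as useless, acceptable or excellent. With binary values, an allocation that maximizes the utility of the worst-off agent can be found efficiently, even for submodular valuations [1]. Fitzsimmons, Viswanathan and Zick [9] showed that three distinct nonnegative values make this problem APX-hard. Vu et al. [20] later settled the mixed case $\{-2,0,c\}$, which [9] had left open.

These results do not say how much welfare an efficient algorithm must give up. For $\{0,1,c\}$-valuations, ignoring the difference between $1$ and $c$ loses a factor of $c$, while the known lower bound is $2$. For mixed manna, ratios are uninformative because the optimum can have either sign, so the natural measure is additive error.

Submodular valuations raise a second issue. It was shown in [9] that marginals in $\{-1,0,1\}$ lead to NP-hardness, whereas marginals in $\{-1,0,c\}$ with $c\ge2$ do not. That paper asks for a better understanding of the jump in difficulty from additive to submodular valuations. We address both issues through one question:

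> *Given the set of permitted values, how close to the optimal egalitarian welfare can an efficient algorithm get?*

### 1.1 Our Results

| Values | Measure | Additive | Submodular |
|---|---|---|---|
| Sidon set $A$ | error | below $\max_{x\in A}\lvert x\rvert$ | below $\max_{x\in A}\lvert x\rvert$ (Thm. 4.1) |
| Any other $A$ | error | below $\max_{x\in A}\lvert x\rvert$ | $\Theta(m)$ (Thm. 4.4) |
| $\{0,b,c\}$, $0<b<c$ | ratio | $c/b$ (Thm. 3.4) | $c/b$ (Thm. 3.4) |
| $\{a,1,c\}$, $c\ge2$, $-c\le a\le0$ | error | $c-1$ (Cor. 4.5) | $c-1$ if $a+c\ne2$ (Cor. 4.5) |
| Costs $\{1,c,\infty\}$ | ratio | $2-1/c$ (Thm. 5.1) | not studied |

*Table 1. Polynomial-time guarantees for $m$ items and fixed integer values. The linear lower bound assumes P ≠ NP. The last three rows are optimal assuming FPT ≠ W[1].*

We begin with goods. For every fixed $c\ge2$, we show that it is W[1]-hard to distinguish $\{0,1,c\}$-instances with optimum at least $c$ from those with optimum at most $1$ (Theorem 3.1). In the worst case, therefore, an efficient algorithm gains nothing from knowing which of the liked items are the excellent ones. The hardness factor exceeds $2$ already for $\{0,1,3\}$. The main tool is an encoding (Lemma 3.3) that keeps the values constant while the parameter of the reduction grows.

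We then allow values of either sign. For additive valuations, a fractional allocation can be rounded so that each agent loses at most one item's worth of utility [5, 13, 17]. We extend this guarantee to submodular valuations whose marginals lie in a Sidon set (Theorem 4.1). For all other sets, even a small linear error is NP-hard to achieve (Theorem 4.4).

A ternary set fails to be Sidon exactly when it is an arithmetic progression. For example, under our assumptions the optimal error for submodular valuations is $3$ for $\{-1,1,4\}$, but $\Theta(m)$ for $\{-1,1,3\}$.

### 1.2 Additional Related Work

For general additive goods, MEW has a polynomial-time $m^\varepsilon$-approximation [6] and is NP-hard to approximate below $2$ [5]. For $\{0,1,c\}$-valuations, [11, 15] give ratios that grow with the number of agents. The reduction in [9] gives the lower bound $\min\{2,c/b\}$ for $\{0,b,c\}$, so our ratio bound is new when $c>2b$.

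The closest hardness result is a recent preprint [21]. Under Almost-ETH, it rules out polylogarithmic ratios for general additive goods and constant ratios below $2$ for unrelated-machine makespan. Those statements allow the values to vary, whereas ours give the exact threshold for a fixed set. Our theorems imply the makespan bound, and rule out constant ratios for goods, under FPT ≠ W[1]. They do not imply the polylogarithmic bound.

We use several earlier ideas. Encoding trees as allocations is due to [4, 6], and the translation between goods and chores follows [3]. Bamas [2] obtains integrality gaps from subtrees that can reach too few sinks. Checking the consistency of a clique through short fingerprints follows [14].

Order neutrality and its rank functions were introduced by Cousins et al. [7]. The argument that unique sums force order neutrality appears in [9] for $\{-1,0,c\}$. Our rounding step adapts iterative relaxation [16]. A related additive rounding over polymatroids appears in [3].

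## 2 Preliminaries

Write $[k]=\{1,\dots,k\}$. Logarithms are to base $2$. An instance has agents $N=[n]$, a set $O$ of $m$ items, and valuations $v_i:2^O\to\mathbb Z$ with $v_i(\emptyset)=0$. An *allocation* is a partition $(X_1,\dots,X_n)$ of $O$. Its *egalitarian welfare* is $\min_i v_i(X_i)$, and OPT is the maximum of this quantity.

### 2.1 Valuation Classes

Let $A$ be a finite set of integers with a nonzero element, and put $\|A\|=\max_{x\in A}|x|$. A valuation is *$A$-submodular* if it is submodular and every marginal $\Delta(S,o)=v(S+o)-v(S)$, for $o\notin S$, lies in $A$. An *$A$-valuation* is an additive one. Algorithms access submodular valuations through value queries.

The set $A$ is *Sidon* if, for $x,y,x',y'\in A$, the equation $x+y=x'+y'$ implies $\{x,y\}=\{x',y'\}$. Here $x=y$ is allowed.

A submodular valuation is *order neutral* if the multiset of marginals obtained by building a bundle item by item does not depend on the order [7]. Additive valuations are order neutral. So are $A$-submodular valuations when $A$ is Sidon: swapping two consecutive items affects only two marginals and preserves their sum.

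For an order-neutral valuation, let $\rho_t(S)$ count the marginals of $S$ that are at least $t$. Adding $o$ to $S$ increases $\rho_t$ by one if $\Delta(S,o)\ge t$, and leaves it unchanged otherwise. Hence $\rho_t$ is a matroid rank function [7]. The same holds for $\rho_t^+$, which counts the marginals strictly above $t$. Moreover,

$$\text{raising the threshold can only lower the marginals of these rank functions.}\tag{1}$$

### 2.2 Approximation and Hardness

An algorithm has *error* $E$ if it always achieves welfare at least $\mathrm{OPT}-E$. For goods, it has *ratio* $\alpha$ if it always achieves at least $\mathrm{OPT}/\alpha$. All algorithms are deterministic. In the lower bounds, the degree of the polynomial running time may depend on $A$.

The assumption FPT ≠ W[1] says that $k$-Clique on $\nu$ vertices cannot be decided in time $f(k)\nu^{O(1)}$ for any computable $f$ [8]. It follows from the Exponential Time Hypothesis.

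### 2.3 Base Polytopes

An *integral base polytope* has the form $\{y:y(Y)\le f(Y)\text{ for all }Y\subseteq U,\ y(U)=f(U)\}$, where $f$ is integer-valued and submodular with $f(\emptyset)=0$. We use the following standard facts [10, 19].

- **(P1)** Such a polytope has integral vertices. The class is closed under negation, Minkowski sum and nonempty intersection with an integral box. Every integer point of a sum is a sum of integer points of the summands.
- **(P2)** The affine hull of a face is obtained by partitioning $U$ into blocks and fixing the sum on each block to an integer.
- **(P3)** Let $f$ be submodular and $g$ supermodular, both integer-valued and zero on $\emptyset$. Suppose $f(Y)-f(Y\setminus Z)\ge g(Z)-g(Z\setminus Y)$ for all $Y,Z$. Then $\{x:g(Y)\le x(Y)\le f(Y)\text{ for all }Y\}$ is an *integral generalized polymatroid*. Appending the coordinate $-x(U)$ turns it into an integral base polytope.

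Given value oracles, separation over these polytopes and the decomposition in (P1) take polynomial time.

## 3 The All Goods Case: $0=a<b<c$

We allow $a<0$ in the lower bound, since Section 4 needs that case.

**Theorem 3.1.** *Fix integers $a\le0<b<c$. Unless FPT = W[1], no polynomial-time algorithm distinguishes instances with $\{a,b,c\}$-valuations and $\mathrm{OPT}\ge c$ from those with $\mathrm{OPT}\le b$.*

The proof passes through a problem on trees. A *branching graph of degree $K$* is an acyclic digraph with a designated root that has no incoming arcs. Each node is a *choice node*, a *split node* with exactly $K$ out-neighbors, or a *sink*. A sink has at least one in-neighbor and no out-neighbors.

A *$d$-tree* is a subgraph that forms an out-tree from the root, in which every choice node has one child and every split node has $d$ children.

**Lemma 3.2.** *Fix $K\ge2$. Given a graph $G$ on $\nu$ vertices and an integer $k\ge2$, one can construct in time $f(k)\nu^{O(1)}$, for a computable $f$, a branching graph of degree $K$ such that:*

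1. *if $G$ has a $k$-clique, there is a $K$-tree;*
2. *if there is a $2$-tree, $G$ has a $k$-clique.*

*Proof of Theorem 3.1.* Apply Lemma 3.2 with $K=\lceil c/b\rceil$.

**Items.** Every node other than the root has an item.

**Agents.** Every node other than a sink is an agent. An agent values her own item, if she has one, at $c$. A choice agent values the items of her out-neighbors at $c$, and a split agent values them at $b$. All remaining values are $a$.

($\Longrightarrow$) Given a $K$-tree, each agent in it takes the items of her children. Every other agent keeps her own item. The item of each unused sink goes to an in-neighbor. All utilities are at least $\min\{c,Kb\}=c$.

($\Longleftarrow$) Suppose all utilities exceed $b$. An agent without her own item must hold an out-neighbor's item, and a split agent must hold two. Start at the root, select one or two such out-neighbors accordingly, and repeat at each selected agent. No selected agent holds her own item. No node gets two parents, because each item has one holder. This produces a $2$-tree. ∎

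To prove Lemma 3.2, we let a path from the root choose the edges of a clique one at a time. A node cannot remember all these choices, since that would require $\nu^{\Omega(k)}$ nodes. Each choice is therefore spread over many descendants, each of which keeps a short record.

At the end of the path, the tree makes a claim about the earlier choices. The claim determines which cells of the records are copied into the name of a sink. A true claim sends different records to different sinks. A false claim merges so many records that even a $2$-tree runs out of sinks.

The next lemma supplies the records. It is essential that $\kappa$ does not depend on $s$, so that $O(L)$ cells handle a table of $sL$ bits.

**Lemma 3.3.** *For every integer $w\ge2$ there is an integer $\kappa\ge1$ with the following property. For every $s$ and every $L\ge L_0(w,s)$, where $L_0$ is computable, there are*

- *integers $M,R$ with $L/\kappa\le M\le L$ and $R\le\kappa L$,*
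- *a set $\Theta$ of at most $2^L$ seeds, and*
- *sets of cells $B(\theta,r,x)\subseteq[R]$ for $\theta\in\Theta$, $r\in[s]$ and $x\in\{0,1\}^L$.*

*Every table $(y_1,\dots,y_s)$ of $L$-bit strings has a seed $\theta$ and a partial coloring $\chi$ of $[R]$ with $M$ colors such that, for every $r$:*

1. *$B(\theta,r,y_r)$ contains all $M$ colors;*
2. *$B(\theta,r,x)$ contains at most $5M/w$ colors whenever $x\ne y_r$.*

*The sets, and the seed and coloring of a given table, are computable in time $2^{O_w(L)}$.*

The proof is in Appendix A.

*Proof of Lemma 3.2.* Put $w=\lceil10\log K\rceil$, so that $K^{5/w}\le\sqrt2$, and take $\kappa$ from Lemma 3.3. Number the pairs $j<j'$ in $[k]$ from $1$ to $\ell=\binom k2$. Choose an integer

$$H>2(k\kappa+4\kappa^2\log K),$$

and set $h_i=H^{\ell-i+1}$ for $i\in[\ell]$. Let $D$ be the least integer with $t:=2^D\ge H^{\ell+1}$, and put $s=K^D$. These parameters depend only on $k$ and $K$.

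Let $L=2\lceil(\log\nu)/t\rceil$, and let $\mathbb F$ be the field of size $2^{L/2}$. By adding a number of isolated vertices bounded in terms of $k$, we may assume $L\ge L_0(w,s)$ and $|\mathbb F|\ge s$. Identify $[s]$ with a subset of $\mathbb F$, and $\mathbb F^2$ with $\{0,1\}^L$.

Since $|\mathbb F|^t\ge\nu$, we can give each vertex $v$ a distinct polynomial $P_v$ over $\mathbb F$ of degree below $t$. An oriented edge $e=(v,v')$ has the table

$$y^e_r=(P_v(r),P_{v'}(r)),\qquad r\in[s].$$

Let $\theta_e$ and $\chi_e$ be its seed and coloring.

**Records.** Put $\Sigma_i=[K]^{h_i}$. A *stage-$i$ record* is a pair $(\theta,\phi)$ with $\theta\in\Theta$ and $\phi:[R]\to\Sigma_i\cup\{\bot\}$. For $u\in\Sigma_i^M$, the record $z_i(e,u)$ has seed $\theta_e$. It holds $u_j$ in each cell of color $j$ under $\chi_e$, and $\bot$ in each uncolored cell. Every color occurs, so the map $u\mapsto z_i(e,u)$ is injective.

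**Nodes.** A *state* is a sequence $(z_1,\dots,z_i)$ of records for stages $1,\dots,i$, where $0\le i\le\ell$. Each state is a node, and the empty state is the root.

- For $i\in[\ell]$, a state $(z_1,\dots,z_{i-1})$ is a choice node. For each oriented edge $e$, it points to the root of a complete $K$-ary tree of depth $h_iM$. The internal nodes of this tree are new split nodes. Its leaf indexed by $u\in\Sigma_i^M$ is the state $(z_1,\dots,z_{i-1},z_i(e,u))$.
- A state $(z_1,\dots,z_\ell)$ is the root of its own complete $K$-ary tree of depth $D$. The internal nodes are split nodes. The leaves are choice nodes indexed by $r\in[s]$.
- For each *claim* $x\in\mathbb F^k$, leaf $r$ of the latter tree points to the sink $(r,x,g_1,\dots,g_\ell)$. To define $g_i$, write $z_i=(\theta_i,\phi_i)$, and let $x^i=(x_j,x_{j'})$ for the $i$-th pair $j<j'$. Then $g_i$ is the restriction of $\phi_i$ to $B(\theta_i,r,x^i)$.

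Sinks with the same name are the same node.

**Size.** There are at most $(K^{h_i}+2)^R\le K^{2h_iR}$ possibilities for each of $\phi_i$ and $g_i$. The number of states of any given length is therefore at most

$$2^{\ell L}K^{4H^\ell\kappa L}\le2^{H^{\ell+1}L}\le2^{tL}\le4^t\nu^2.$$

The quantities $K^{h_iM}$ and $s|\mathbb F|^k$ are also at most $2^{tL}$. This gives the stated running time.

($\Longrightarrow$) Let $v_1,\dots,v_k$ form a clique. At the stage of the pair $j<j'$, always choose the edge $(v_j,v_{j'})$. Keep all children of split nodes. At leaf $r$, choose the claim with $x_j=P_{v_j}(r)$ for all $j$.

Different branches reach different states, since the record maps are injective. By part 1 of Lemma 3.3, $g_i$ determines the string $u$ used at stage $i$. Different branches therefore reach different sinks as well, and we obtain a $K$-tree.

($\Longleftarrow$) Fix a $2$-tree $\mathcal T$. We descend through states $\zeta_0,\dots,\zeta_\ell$ of $\mathcal T$, starting at the root. Given $\zeta_{i-1}$, let $e_i$ be the edge that $\mathcal T$ chooses there. Call a sink *$i$-wrong* if $x^i\ne y^{e_i}_r$.

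We count the $i$-wrong sinks below $\zeta_{i-1}$ in $\mathcal T$.

- There are at most $s|\mathbb F|^k\le2^{kL}$ choices of $(r,x)$.
- Given $(r,x)$, the state $\zeta_{i-1}$ determines $g_1,\dots,g_{i-1}$.
- By part 2 of Lemma 3.3, $g_i$ depends on at most $5M/w$ entries of $u$. It has at most $K^{5h_iM/w}\le2^{h_iM/2}$ possible values.
- Since $\sum_{j>i}h_j\le2h_i/H$, there are at most $K^{4Rh_i/H}$ choices of $(g_{i+1},\dots,g_\ell)$.

We have $L\le\kappa M$, $R\le\kappa^2M$ and $h_i\ge H$. The logarithm of the product of these bounds is thus at most

$$h_iM\left(\frac12+\frac{k\kappa+4\kappa^2\log K}{H}\right)<h_iM.$$

On the other hand, $\mathcal T$ has $2^{h_iM}$ states of length $i$ below $\zeta_{i-1}$, and their subtrees are disjoint. One of these subtrees contains no $i$-wrong sink. Let $\zeta_i$ be its root.

No sink below $\zeta_\ell$ is $i$-wrong for any $i$, and these sinks have $2^D=t$ distinct values of $r$. Fix $j\in[k]$, and consider the endpoints that the edges $e_i$ assign to $j$. At each of these $t$ values of $r$, their polynomials all equal the claimed $x_j$. The polynomials have degree below $t$, so the endpoints are a single vertex $v_j$. Thus $v_1,\dots,v_k$ form a clique. ∎

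The matching upper bound treats all positive values alike.

**Theorem 3.4.** *Fix integers $0<b<c$. MEW has a polynomial-time algorithm with ratio $c/b$ for $\{0,b,c\}$-submodular valuations. The same holds for additive valuations over any finite nonnegative set that contains $0$, has least positive element $b$ and has largest element $c$. Unless FPT = W[1], no smaller ratio is achievable in polynomial time, even for $\{0,b,c\}$-valuations.*

*Proof.* The lower bound is Theorem 3.1. For the upper bound, it suffices to find for each valuation $v$ a matroid rank function $\rho$ with $b\rho\le v\le c\rho$. An optimal allocation for these rank functions is computable in polynomial time [1], and it has ratio $c/b$ for the original valuations.

If $v$ is order neutral, take $\rho=\rho_b$. This covers additive valuations, and $\{0,b,c\}$-submodular valuations with $c\ne2b$.

If $c=2b$, then $f=v/b$ is an integer polymatroid function with marginals at most $2$. Take its induced matroid rank function $\rho(S)=\min_{Y\subseteq S}(f(Y)+|S\setminus Y|)$, which can be evaluated by submodular minimization [19]. We have $\rho\le f\le2\rho$, because $f(S)\le f(Y)+2|S\setminus Y|$ for all $Y\subseteq S$. ∎

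## 4 Mixed Manna

The set $A$ may now contain values of either sign.

**Theorem 4.1.** *Suppose all valuations are $A$-submodular and order neutral. This holds in particular if they are $A$-submodular with $A$ Sidon, or are $A$-valuations. Given integer targets $\tau_i$ that some lottery over allocations meets in expectation, one can compute in polynomial time an allocation with*

$$v_i(X_i)>\tau_i-\|A\|\qquad\text{for all }i.$$

*Moreover, MEW has a polynomial-time algorithm with error at most $\|A\|-\gcd(A)$.*

We use dual prices to express each utility as a linear function of item counts, and then round the counts.

Fix an order-neutral submodular valuation $v$, a weight $\lambda>0$ and prices $p\in\mathbb R^O$. In the next lemma, $\rho_t$ and $\rho_t^+$ refer to $\lambda v$. Put $L_t=\{o:p_o<t\}$ and $O_t=\{o:p_o=t\}$. For each price $\pi$ that occurs, let $\mathcal F_\pi$ consist of the sets $Y\subseteq O_\pi$ satisfying

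$$\rho_\pi(L_\pi\cup Y)=\rho_\pi(L_\pi)+|Y|,\qquad \rho^+_\pi(L_\pi\cup Y)=\rho^+_\pi(L_\pi\cup O_\pi).\tag{2}$$

**Lemma 4.2.** *Each $\mathcal F_\pi$ is the set of integer points of an integral generalized polymatroid, and a member can be found greedily. A bundle $S$ maximizes $\lambda v(S)-p(S)$ if and only if $S\cap O_\pi\in\mathcal F_\pi$ for every price $\pi$.*

*Proof.* Obtain $r$ and $r^+$ from $\rho_\pi$ and $\rho^+_\pi$ by contracting $L_\pi$ and restricting to $O_\pi$. The members of $\mathcal F_\pi$ are the sets that are independent for $r$ and spanning for $r^+$. By (1), every basis for $r^+$ is a member.

Put $g(Y)=r^+(O_\pi)-r^+(O_\pi\setminus Y)$. The members are exactly the integer solutions of $g(Y)\le x(Y)\le r(Y)$ for all $Y\subseteq O_\pi$. By (1) and submodularity,

$$r(Y)-r(Y\setminus Z)\ge r^+(Y)-r^+(Y\setminus Z)\ge g(Z)-g(Z\setminus Y),$$

so (P3) applies.

For the second statement, summing over the items of $S$ gives

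$$\lambda v(S)-p(S)=\int_{\mathbb R}\big(\rho_t(S)-|S\setminus L_t|\big)\,dt.$$

The integrand satisfies

$$\rho_t(S)-|S\setminus L_t|\ \le\ \rho_t(S\cap L_t)\ \le\ \rho_t(L_t).\tag{3}$$

Suppose $S\cap O_\pi\in\mathcal F_\pi$ for every $\pi$. We show that both inequalities in (3) are equalities for all $t$.

The second is trivially an equality when $t$ is at most the lowest price. Assume it is one at a price $\pi$, so that $S\cap L_\pi$ spans $L_\pi$ under $\rho_\pi$. By (1), it also spans $L_\pi$ under $\rho_\pi^+$. By (2), the set $S\cap(L_\pi\cup O_\pi)$ spans $L_\pi\cup O_\pi$ under $\rho^+_\pi$, and hence under every $\rho_t$ with $t>\pi$. This gives equality up to and including the next price, or for all larger $t$ if there is none.

Now add the items of $S$ in increasing order of price. By the spanning property and (2), each item of price $\pi$ increases $\rho_\pi$. It therefore increases $\rho_t$ for every $t\le\pi$. So the first inequality is an equality too.

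Such bundles exist, and they attain the upper bound $\int\rho_t(L_t)\,dt$. Consequently every maximizer has equality throughout (3) for almost all $t$. All three terms are left-continuous step functions, so equality holds for all $t$. Equality at $t=\pi$ gives the first condition in (2). Equality at a $t$ just above $\pi$ gives the second. ∎

**Lemma 4.3.** *Let $B_1,\dots,B_h\subseteq\mathbb R^N$ be integral base polytopes, let $C>0$, and let $u_i(y)=\beta_i+\sum_l\alpha_{il}y_{il}$ be rational affine functions. Suppose that:*

- *for each $l$, the coefficients $\alpha_{il}$ are all nonnegative or all nonpositive;*
- *$|\alpha_{il}|\le C$ whenever coordinate $i$ is not constant on $B_l$.*

*If some $y\in\prod_lB_l$ has $u_i(y)\ge\tau_i$ for all $i$, then an integer point of $\prod_lB_l$ with $u_i>\tau_i-C$ for all $i$ can be found in polynomial time.*

The proof is in Appendix B.

*Proof of Theorem 4.1.* Maximize $\sum_{i,S}v_i(S)x_{iS}$ over $x\ge0$, subject to

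$$\sum_Sx_{iS}=1,\qquad \sum_Sv_i(S)x_{iS}\ge\tau_i\quad(i\in N),\qquad \sum_i\sum_{S\ni o}x_{iS}=1\quad(o\in O).$$

The lottery gives a feasible solution. The dual constraints are $\sigma_i+p(S)\ge\lambda_iv_i(S)$, where $\lambda_i\ge1$ and $\sigma,p$ are unrestricted. Lemma 4.2 separates these constraints, so the ellipsoid method finds optimal primal and dual solutions [12].

By complementary slackness, every $S$ with $x_{iS}>0$ maximizes $\lambda_iv_i(S)-p(S)$, and the maximum is $\sigma_i$. Every maximizer $S$ therefore satisfies

$$v_i(S)=\frac{\sigma_i}{\lambda_i}+\sum_\pi\frac{\pi}{\lambda_i}\,|S\cap O_\pi|.\tag{4}$$

Let $\mathcal F_{i\pi}$ be the families of agent $i$ from Lemma 4.2. Define

$$B_\pi=\Big\{\big(z_i(O_\pi)\big)_{i\in N}:\ z_i\in\operatorname{conv}\mathcal F_{i\pi},\ \sum_iz_i=\mathbf 1\Big\}.$$

To see that this is an integral base polytope, lift each $z_i$ to $(z_i,-z_i(O_\pi)\mathbf e_i)\in\mathbb R^{O_\pi}\times\mathbb R^N$ using (P3). Take the Minkowski sum, fix the item coordinates to $1$, and negate. By (P1), every integer point of $B_\pi$ comes from a partition of $O_\pi$ into members of the families $\mathcal F_{i\pi}$, and the partition can be computed.

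The expected counts under $x$ form a point of $\prod_\pi B_\pi$ at which the functions (4) meet the targets. For each $\pi$, the coefficients $\pi/\lambda_i$ share a sign. If $\pi/\lambda_i\notin A$, the two rank functions in (2) coincide, so all members of $\mathcal F_{i\pi}$ have the same size. Thus Lemma 4.3 applies with $C=\|A\|$.

Turn the resulting counts into partitions of the sets $O_\pi$. By Lemma 4.2, each agent's combined bundle is a maximizer. Its value is given by (4) and exceeds $\tau_i-\|A\|$.

We used only the feasibility of the linear program. For MEW, find by binary search the largest feasible common target $\tau$ that is a multiple of $\gcd(A)$. Then $\tau\ge\mathrm{OPT}$. All utilities are multiples of $\gcd(A)$, which gives the stated error. ∎

The Sidon condition cannot be weakened.

**Theorem 4.4.** *If $A$ is not Sidon, there is $\delta>0$ such that achieving error at most $\delta m$ under $A$-submodular valuations is NP-hard. This holds with two agents and explicitly described valuations.*

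*Proof.* Since $A$ is not Sidon, it contains $\alpha$, $\alpha+\beta$, $\alpha+\gamma$ and $\alpha+\beta+\gamma$ for some integer $\alpha$ and positive integers $\beta,\gamma$, possibly equal.

We use the following result of Petrank [18]. There are constants $d$ and $\varepsilon>0$ for which the following problem is NP-hard. The input is $T\subseteq U_1\times U_2\times U_3$, where $|U_j|=q$ and every element lies in between $1$ and $d$ triples. One must distinguish instances with a perfect matching from those in which every matching has at most $(1-\varepsilon)q$ triples.

For $S\subseteq T$, let $r_j(S)$ count the elements of $U_j$ covered by $S$. Let $T_z$ be the set of triples containing $z\in U_3$, and put $r^*(S)=\sum_z\min\{|S\cap T_z|,|T_z|-1\}$. These are matroid rank functions. Hence

$$f(S)=\alpha|S|+\beta r_1(S)+\gamma r_2(S),\qquad f^*(S)=\alpha|S|+(\beta+\gamma)r^*(S)$$

are $A$-submodular. With $W=(\alpha+\beta+\gamma)|T|$, we have $f(S)+f^*(T\setminus S)=W-\Lambda(S)$, where

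$$\Lambda(S)=\beta(q-r_1(S))+\gamma(q-r_2(S))+(\beta+\gamma)(|S|-r_3(S)).$$

Deleting at most $|S|-r_j(S)$ triples removes all repetitions in coordinate $j$. So $S$ contains a matching of size at least

$$r_1(S)+r_2(S)+r_3(S)-2|S|\ge q-\Lambda(S),$$

where we used $\beta,\gamma\ge1$ and $r_3(S)\le q$.

**Items.** Take two copies of $T$, so that $m\le2dq$.

**Agents.** Agent 1 uses the sum of $f$ on the first copy and $f^*$ on the second. Agent 2 uses them the other way around.

($\Longrightarrow$) A perfect matching $S$ has $\Lambda(S)=0$. In each copy, give $S$ to the agent who uses $f$, and the rest to the other agent. Both obtain $W$.

($\Longleftarrow$) If all matchings are small, then $\Lambda(S)\ge\varepsilon q$ for every $S$. The utilities sum to at most $2(W-\varepsilon q)$, so $\mathrm{OPT}\le W-\varepsilon q$.

Any $\delta<\varepsilon/(2d)$ proves the theorem. ∎

Every allocation has error at most $2\|A\|m$, so the linear order is tight. We can also identify sets for which the constant in Theorem 4.1 is exact.

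**Corollary 4.5.** *Assume FPT ≠ W[1]. Fix $A$ with $1\in A$, $\min A\le0$ and $\max A=\|A\|=c\ge2$. The optimal polynomial-time error for $A$-valuations is $c-1$. For $A$-submodular valuations, it is $c-1$ if $A$ is Sidon and $\Theta(m)$ otherwise.*

*Proof.* An error below $c-1$ would separate the two cases of Theorem 3.1 for $\{\min A,1,c\}$. The rest follows from Theorems 4.1 and 4.4, since FPT ≠ W[1] implies P ≠ NP. ∎

## 5 The All Chores Case

For additive chores, MEW asks to minimize the largest total cost. This is makespan minimization on unrelated machines. A cost of $\infty$ forbids an assignment.

**Theorem 5.1.** *Fix an integer $c\ge2$. With additive costs in $\{1,c,\infty\}$, the largest cost can be approximated within $2-1/c$ in polynomial time. No smaller ratio is achievable in polynomial time unless FPT = W[1].*

*Proof.* Find the least integer $T$ for which a fractional assignment has all loads at most $T$ and uses only costs at most $T$. This is a lower bound on the optimum. Apply Lemma 4.3 to the negated loads, with one simplex for each chore. If $T<c$, take $C=1$ to obtain loads at most $T$. Otherwise take $C=c$ to obtain loads at most $T+c-1\le(2-1/c)T$.

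For the lower bound, apply Lemma 3.2 with $K=c$ and make every node an agent.

- A choice node owns one chore, which costs $c$ for her and for each of her out-neighbors.
- A split node owns one chore per out-neighbor. It costs $1$ for her and $c$ for that out-neighbor.
- One further chore has no owner and costs $c$ for the root.

All other costs are $\infty$.

($\Longrightarrow$) Given a $c$-tree, its nodes pass their own chores to their children. The root takes the unowned chore, and all other agents keep their own. Every load is at most $c$.

($\Longleftarrow$) Suppose every load is at most $2c-2$. Each agent then holds at most one chore that she does not own. A choice node holding such a chore must pass on her own, and a split node must pass on at least two. Following these transfers from the root yields a $2$-tree.

It is therefore W[1]-hard to distinguish optimum at most $c$ from optimum at least $2c-1$. ∎

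## 6 Conclusions and Future Work

Unless P = NP, the Sidon property decides whether constant error for MEW survives the move from additive to submodular valuations. Under FPT ≠ W[1], we also obtained the exact guarantee for three families of ternary sets.

Our reduction for goods needs a value that is at most zero. When $0<a<b<c$, spare items can compensate an agent whose tree fails, and we do not determine the optimal ratio. We also leave open the exact additive error for sets outside Corollary 4.5. Finally, our exact thresholds rest on FPT ≠ W[1]. It would be interesting to know whether the factor $3$ for $\{0,1,3\}$ already follows from P ≠ NP.

## A Missing Proof from Section 3

*Proof of Lemma 3.3.* Put $q=4^{w^2}$ and $\kappa=q+1$. Throughout, $L$ is sufficiently large in terms of $w$ and $s$.

**A code.** A word in $\mathbb Z_q^L$ agrees in at least $L/w^2$ positions with at most $2^Lq^{L-L/w^2}=2^{-L}q^L$ words. Greedy selection therefore gives a code $E:\{0,1\}^L\to\mathbb Z_q^L$ whose distinct codewords agree in fewer than $L/w^2$ positions. Index the positions by $p\in\{0,\dots,L-1\}$.

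**Colors.** Let $\Gamma=\mathbb Z_w\times\mathbb Z_q$, $W=|\Gamma|=wq$ and $\Phi=\{(0,j):j\ne0\}$. Take a permutation of $\Gamma$ that fixes each element of $\Phi$ and is a single cycle on $\Gamma\setminus\Phi$. Apply it coordinatewise to $\Gamma^s\setminus\Phi^s$. Every orbit has size $W-(q-1)$, so the number of orbits is

$$\Omega=\frac{W^s-(q-1)^s}{W-(q-1)}\in[W^{s-1},\,2W^{s-1}].$$

Call an orbit *$r$-silent* if its $r$-th coordinate lies in $\Phi$. At most a $1/w$ fraction of the orbits are $r$-silent. Indeed, fewer than a $1/w$ fraction of the vectors in $\Gamma^s$ have their $r$-th coordinate in $\Phi$, and we removed only vectors of this kind. Every other orbit contains a vector whose $r$-th coordinate is $(0,0)$.

Put $Q=\lfloor L/(2W^s)\rfloor$. A *color* is a triple consisting of a number in $[Q]$, an element of $\mathbb Z_q$ and an orbit. It is $r$-silent if its orbit is. The number of colors, $M=Qq\Omega$, satisfies

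$$L/(4w)\le M\le L/w.$$

**Cells.** There is an *ordinary cell* $(p,\beta)$ for each position $p$ and each $\beta\in\mathbb Z_q$. There is also one *index cell* for each color. Thus $R=qL+M\le\kappa L$, and $M\ge L/\kappa$ because $\kappa\ge4w$.

**Seeds.** Let $d=\lceil\log L\rceil$. A seed is a tuple $\theta=(\gamma_0,\dots,\gamma_d)\in(\Gamma^s)^{d+1}$. For a position $p$ with binary digits $p_1,\dots,p_d$, put $\theta(p)=\gamma_0+\sum_jp_j\gamma_j$. For a uniformly random seed, these vectors are uniform and pairwise independent. The number of seeds is $W^{s(d+1)}\le2^L$.

**The sets.** Let $B(\theta,r,x)$ consist of the index cells of all $r$-silent colors, together with the ordinary cells $(p,\beta)$ satisfying

$$\theta(p)_r=(0,\ \beta-E(x)_p).$$

**The coloring.** Fix a table $(y_1,\dots,y_s)$. Define the *type* $\tau(p)\in\Gamma^s$ of a position by

$$\tau(p)_r=\theta(p)_r+(0,E(y_r)_p).$$

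For a random seed, the number of positions of a given type has mean $\mu=L/W^s\ge2Q$ and variance at most $\mu$. By Chebyshev's inequality and a union bound, the probability that some type occurs fewer than $Q$ times is at most $4W^{2s}/L<1$. Find by exhaustive search a seed for which every type occurs at least $Q$ times. For each type, number $Q$ of its positions from $1$ to $Q$.

For an ordinary cell, define $\omega(p,\beta)\in\Gamma^s$ by $\omega(p,\beta)_r=\tau(p)_r-(0,\beta)$. If $p$ has number $j$ and $\omega(p,\beta)\notin\Phi^s$, give the cell the color

$$\big(j,\ \beta,\ \text{the orbit of }\omega(p,\beta)\big).$$

Leave the other ordinary cells uncolored, and give each index cell its own color. The definitions imply

$$(p,\beta)\in B(\theta,r,x)\iff\omega(p,\beta)_r=\big(0,\ E(y_r)_p-E(x)_p\big).\tag{5}$$

*Part 1.* The $r$-silent colors occur in $B(\theta,r,y_r)$ through their index cells. Consider any other color, with number $j$ and second entry $\beta$. Its orbit contains a vector $\omega$ with $\omega_r=(0,0)$. The positions numbered $j$ include one of every type, so one of them has $\omega(p,\beta)=\omega$. This cell has the required color, and it lies in $B(\theta,r,y_r)$ by (5).

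*Part 2.* Let $x\ne y_r$. At a position where $E(x)$ and $E(y_r)$ differ, (5) shows that any cell of $B(\theta,r,x)$ is uncolored or has an $r$-silent color. There are fewer than $L/w^2\le4M/w$ other positions, and each contributes at most one cell. Together with the at most $M/w$ colors that are $r$-silent, this gives at most $5M/w$ colors.

The greedy code and all the enumerations take time $2^{O_w(L)}$. ∎

## B Missing Proof from Section 4

*Proof of Lemma 4.3.* Maintain a set $N'$ of constrained agents, initially $N$. Also maintain an integral box, initially one that contains $\prod_lB_l$. In each round, compute a vertex $y$ of

$$\Big\{y\in\prod_lB_l:\ y\text{ lies in the box},\ u_i(y)\ge\tau_i\text{ for }i\in N'\Big\},$$

and shrink the box to $[\lfloor y\rfloor,\lceil y\rceil]$. If $N'=\emptyset$, then $y$ is integral by (P1), and we stop.

Otherwise, let $F$ be the set of fractional coordinates, and let $F_i$ be those belonging to agent $i$. For $e=(i,l)\in F$, put $d_e=y_e-\lfloor y_e\rfloor$ if the coefficients for $B_l$ are nonnegative. If they are not, put $d_e=\lceil y_e\rceil-y_e$. Then $0<d_e<1$ and $|\alpha_e|\le C$.

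We claim that some $i\in N'$ satisfies

$$\sum_{e\in F_i}|\alpha_e|d_e<C.\tag{6}$$

For such an agent, every point of the new box has $u_i>\tau_i-C$. We remove her from $N'$ and continue. The point $y$ remains feasible, so the process ends after at most $n+1$ rounds.

Suppose (6) fails for all $i\in N'$. Then $d(F_i)\ge1$ for each of these agents. Apply (P2) to the minimal face of each $B_l$ containing the corresponding part of $y$, and let $k$ be the number of blocks that meet $F$. In each such block the fractional coordinates have an integer sum, so their values $1-d_e$ add up to at least $1$. Hence

$$|F|=d(F)+\sum_{e\in F}(1-d_e)\ge|N'|+k.$$

Since $y$ is a vertex, the $k$ block rows and the $|N'|$ agent rows, restricted to $F$, have rank $|F|$. Equality therefore holds above, and these rows are linearly independent.

Equality forces every coordinate in $F$ to belong to an agent of $N'$, and $d(F_i)=1$ for all $i\in N'$. As (6) fails, $|\alpha_e|=C$ throughout $F$. The sum of the agent rows is then constantly $C$ or constantly $-C$ on the fractional coordinates of each block. It is thus a combination of the block rows, contradicting independence. ∎
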